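# SHARP DEPENDENCE ON THE BLOCK SIZE IN THE LOCAL CONVERGENCE OF A BLOCK RAYLEIGH QUOTIENT ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fattebert's Block Rayleigh Quotient Iteration computes the $p$ lowest eigenpairs of $Au=\lambda Bu$ when $B$ is symmetric positive definite and $B^{-1}A$, but not necessarily $A$, is symmetric. It is known to converge locally quadratically with a constant $O(\sqrt p)$. We determine its worst-case dependence on $p$ in the largest principal angle. We fix a lower bound (at most $1/2$) on the relative spectral gap, the relative half-width of the deflation windows (at most $1/32$), and a bound $\kappa$ on the condition number of $B$. For $\kappa>1$, the best quadratic constant is of order $p^{\beta}$ and the guaranteed radius of convergence is of order $p^{-\beta}$, where $\beta=\frac1\pi\arcsin\frac{\kappa-1}{\kappa+1}$. For $B=I$, the best cubic constant is of order $\log p$ and the radius is of order $(\log p)^{-1/2}$. Aligning the windows with a fixed grid removes the dependence on $p$.

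**Key words.** Rayleigh Quotient Iteration, invariant subspace, radius of convergence, triangular truncation, Hilbert matrix.

**AMS subject classifications.** 65F15, 15A60.

## 1. Introduction.

Electronic structure calculations call for many of the lowest eigenpairs of a large problem
$$Au=\lambda Bu .$$
Their number $p$ grows with the physical system. A local convergence theorem for a block eigensolver should therefore say how the accuracy required of the starting subspace depends on $p$.

The Block Rayleigh Quotient Iteration (BRQI) of Fattebert [7] was designed for these problems. It corrects each Ritz vector by a shifted linear solve, after deflating a *window* of Ritz vectors whose Ritz values are close to the shift. Let $d_k$ be the sine of the largest angle between the $k$th iterate and the wanted subspace. Theorem 4.9 of [7] gives $d_{k+1}\le\varrho\, d_k^2$, with $\varrho$ proportional to $\sqrt p$. Its proof requires
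$$d_0\le \frac{\triangle}{16\sqrt p\,\|B^{-1}A\|},$$
where $\triangle$ is the length of an interval free of eigenvalues at each end of each window.

For $B=I$, the two extreme choices of windows have been studied in detail. Windows reduced to one vector give the Grassmann–Rayleigh quotient iteration [1, 3]. Windows containing all the Ritz vectors give Newton's method on the Grassmann manifold [6]. Both converge cubically, and their global behavior is compared in [2]. Cubic order for $B=I$ is thus to be expected. For the overlapping windows of BRQI, however, we know of no published improvement of the factor $\sqrt p$, and of no lower bound that grows with $p$.

Here we prove matching upper and lower bounds. Scale the spectrum into $[0,1]$, and fix the window half-width $\alpha\le1/32$, a lower bound $g\le1/2$ for the gap $\lambda_{p+1}-\lambda_p$, and a bound $\kappa$ for the condition number of $B$. Set
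$$\gamma=\frac{\kappa-1}{\kappa+1},\qquad \beta=\frac1\pi\arcsin\gamma\in[0,\tfrac12). \tag{1.1}$$
For large $p$, and up to factors depending only on $\alpha,g,\kappa$, the worst case is as follows.

| | order | best error constant | guaranteed radius |
|---|---|---|---|
| $\kappa>1$ | $2$ | $p^{\beta}$ | $p^{-\beta}$ |
| $\kappa=1$ | $3$ | $\log p$ | $(\log p)^{-1/2}$ |

No interior gap $\triangle$ is needed. The exponent $1/2$ of [7] can be lowered for each fixed $\kappa$, for instance to $1/6$ when $\kappa=3$. It is nevertheless the smallest exponent valid for all $\kappa$. Even for the standard symmetric problem, the radius tends to zero as $p$ grows, although the gap and the window width stay fixed.

The cause is that the windows slide along the spectrum. For $B=I$ they act as a triangular truncation, whose norm is known to be logarithmic [12]. For general $B$ we must control the inverses of a sliding family of principal submatrices. The closest results we know concern *nested* families: Feischl [8] bounds the LU factors of an $n\times n$ matrix with uniformly invertible leading submatrices by $O(n^{1/2-\delta})$, and Gantumur [9] proves square-function estimates for chains of projections. Our windows are not nested, and we need the exact exponent. Its form was suggested by the Wiener–Hopf factorization of piecewise constant symbols [5], although the proofs do not use that theory.

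Section 2 recalls the algorithm and defines two examples. Section 3 gives the estimates on sliding windows. Section 4 proves the upper bounds (Theorem 4.3) and the lower bounds (Theorem 4.7). Section 5 contains some remarks. Classical facts and the more technical proofs are collected in the appendices.

**Notations and general assumptions.** Norms are Euclidean or spectral, $e_j$ is a coordinate vector, $\rho$ is the spectral radius, and $\preceq$ is the order of Hermitian matrices. The signs $\le,\ge$ between vectors or matrices are meant entrywise.

Fix $\alpha,g\in(0,1)$ and $\kappa\ge1$. Let $\mathcal C_p$ be the class of real pencils $(A,B)$, of any order $N>p$, such that:

- $B$ is symmetric positive definite and $\|B\|\|B^{-1}\|\le\kappa$;
- $S=B^{-1}A$ is symmetric, with eigenvalues $0\le\lambda_1\le\dots\le\lambda_N\le1$;
- $\lambda_{p+1}-\lambda_p\ge g$.

Placing the spectrum in $[0,1]$ only amounts to shifting $S$ and rescaling $S$, $\alpha$ and $g$. Let $\mathcal E_0$ be the invariant subspace of $\lambda_1,\dots,\lambda_p$, with orthogonal projector $\Pi$. For a subspace $\mathcal W$ of dimension $p$, put
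$$d(\mathcal W)=\max_{w\in\mathcal W,\ \|w\|=1}\|(I-\Pi)w\| .$$
This is the distance $\delta(\mathcal E_0,\mathcal W)$ of [7]. To treat both rows of the table together, we write
$$q=1,\quad \omega(\nu)=\nu^\beta\quad\text{if }\kappa>1;\qquad\quad q=2,\quad\omega(\nu)=\log(2\nu)\quad\text{if }\kappa=1. \tag{1.2}$$
The letters $c,C$ denote positive constants that depend only on $\alpha,g,\kappa$ and may change from line to line. In expansions as $t\to0$, the constants in $O(\cdot)$ may also depend on $p$.

## 2. The Block Rayleigh Quotient Iteration method.

### 2.1. The algorithm.

We study Algorithm 4.8 of [7], writing $\alpha$ for the parameter called $\tilde\delta$ there.

**ALGORITHM 2.1** (one step of BRQI). *The input is a subspace $\mathcal W$ of dimension $p$.*

1. *Compute the Ritz values $\theta_1\le\dots\le\theta_p$ of $S$ in $\mathcal W$, with orthonormal Ritz vectors $u_1,\dots,u_p$.*
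2. *Form the windows*
$$J_j=\{i:\ |\theta_i-\theta_j|\le\alpha\},\qquad \mathcal W_j=\mathrm{Span}\{u_i:\ i\in J_j\}. \tag{2.1}$$
3. *For each $j$, find $x_j=u_j+z_j$ such that*
$$(S-\theta_j)x_j\in\mathcal W_j,\qquad z_j\perp B\mathcal W_j. \tag{2.2}$$
4. *Return $\mathcal W^+=\mathrm{Span}\{x_1,\dots,x_p\}$.*

The first condition in (2.2) says that $(A-\theta_jB)x_j\in B\mathcal W_j$, which is equation (4.14) of [7]. We call the step *well defined* if each square linear system (2.2) has a unique solution and $\dim\mathcal W^+=p$. The iterates are $\mathcal W^{k+1}=(\mathcal W^k)^+$.

### 2.2. Examples.

Whenever the examples are used, we assume $\alpha\le1/32$, $g\le1/2$ and $p\ge64$. Put $m=\lfloor p/16\rfloor$ and $n=4m$, so that $4n\le p\le5n$. Let
$$\theta_i=\frac1{16}+\frac{i\,\alpha}{n+1/2}\in\Big(\frac1{16},\frac14\Big),\qquad \Theta=\mathrm{diag}(\theta_1,\dots,\theta_p),\qquad \mu=\frac34,\qquad\mu'=\frac34+\frac1{64}.$$
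Both examples are pencils $(BS_t,B)$ with a trial subspace $\mathcal V$, where
$$S_t=\begin{pmatrix}\Theta&tR_0^T\\ tR_0&M\end{pmatrix},\qquad \mathcal V=\mathrm{Span}\{e_1,\dots,e_p\}. \tag{2.3}$$
The Ritz pairs in $\mathcal V$ are $(\theta_j,e_j)$, and $J_j=\{1\le i\le p:\ |i-j|\le n\}$. No difference $\theta_i-\theta_j$ equals $\alpha$, so these windows persist under small perturbations. For integers $a,b$, set
$$T_{ab}=\frac1{\pi(a-b+1/2)},\qquad K_{ab}=\frac{T_{ab}+T_{a+1,b}}2,\qquad L_{ab}=\frac{\delta_{ab}-\delta_{a+1,b}}2 .$$

**EXAMPLE 2.2** ($\kappa>1$). Take $N=2p$, $M=\mu I$, $R_0=I$ and $B=I-\gamma E$. Write $\bar\imath=4n+1-i$. The symmetric $N\times N$ matrix $E$ has the entries
$$E_{a,\,2n+b}=E_{\bar a,\,\overline{2n+b}}=K_{ab},\qquad E_{a,\,p+n+b}=E_{\bar a,\,p+\overline{n+b}}=L_{ab}\qquad(1\le a,b\le n)$$
and their transposes. Its other entries are zero.

**EXAMPLE 2.3** ($\kappa=1$). Take $N=3p$, $B=I$, $M=\mathrm{diag}(\mu I_p,\mu'I_p)$ and
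$$R_0=\begin{pmatrix}(I+(\mu-\theta_*)E)^{1/2}\\ (I-(\mu'-\theta_*)E)^{1/2}\end{pmatrix},\qquad \theta_*=\frac{\theta_m+\theta_{n+2}}2 .$$
Here the symmetric $p\times p$ matrix $E$ has the entries $E_{n+1+a,\,b}=T_{ab}$ for $1\le a,b\le m$ and their transposes. Its other entries are zero.

In both examples, let $R_1$ consist of the first $p$ rows of $R_0$.

**LEMMA 2.4.** *We have $\|R_0\|\le2$ and $R_1\succeq I/2$. For $0\le t\le1/128$, the pencil $(BS_t,B)$ belongs to $\mathcal C_p$, $d(\mathcal V)\le4t$, and*
$$\lambda_1,\dots,\lambda_p\in[0,\tfrac14],\qquad\lambda_{p+1},\dots,\lambda_N\in[\tfrac34,\tfrac{25}{32}]. \tag{2.4}$$

*Proof.* In Example 2.2, $E$ is, up to a permutation, the direct sum of a zero matrix and two copies of
$$\begin{pmatrix}0&K&L\\K^T&0&0\\L^T&0&0\end{pmatrix},$$
where $K$ and $L$ are $n\times n$ sections. Lemma A.2 thus gives $\|E\|\le1$ in both examples. Hence the condition number of $B$ is at most $(1+\gamma)/(1-\gamma)=\kappa$.

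In Example 2.3, both $\mu-\theta_*$ and $\mu'-\theta_*$ lie in $(0,3/4)$, and $R_0^TR_0=2I-E/64$. This proves the claims on $R_0$ and $R_1$.

Cauchy interlacing gives $\lambda_p\le1/4$ and $\lambda_{p+1}\ge3/4$. The other bounds in (2.4) follow from $\|S_t-S_0\|\le1/64$. Finally, $U=(e_1,\dots,e_p)$ satisfies $\|S_tU-U\Theta\|\le2t$. Applying $I-\Pi$ and Lemma A.1 gives $\|(I-\Pi)U\|\le4t$. □

**REMARK 2.1.** The matrix $S_0$ satisfies the spectral hypotheses (4.6)–(4.8) of [7], with $\triangle=\alpha/(n+1/2)$ and $\delta=n\triangle$. These values give $\tilde\delta=\alpha$.

## 3. Some properties of sliding windows.

A sequence of nonempty integer intervals $J_j\subset\{1,\dots,p\}$ is called *sliding* if both endpoints are nondecreasing in $j$. The windows (2.1) are sliding. In this section, let:

- $G$ be a real symmetric $p\times p$ matrix with $I\preceq G\preceq\kappa I$;
- $F_j$ be the inverse of the principal submatrix of $G$ on $J_j$, extended by zeros to a $p\times p$ matrix;
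- $P_j$ be the coordinate projector associated with $J_j$.

For a matrix $Z=(\zeta_1,\dots,\zeta_p)$, define
$$\mathcal F(Z)=(F_1\zeta_1,\dots,F_p\zeta_p),\qquad\mathcal P(Z)=(P_1\zeta_1,\dots,P_p\zeta_p).$$

### 3.1. An upper estimate.

Bounding the columns separately gives $\|\mathcal F(Z)\|\le\sqrt p\,\|Z\|$. The improvement comes from the following estimate, proved in Appendix B.1.

**PROPOSITION 3.1.** *Let $J_0,\dots,J_r$ be sliding intervals with a common point. Then, for all real vectors $\zeta_1,\dots,\zeta_r$,*
$$\Big\|\sum_{j=1}^r(F_j-F_{j-1})\zeta_j\Big\|\le C\,r^\beta\Big(\sum_{j=1}^r\|\zeta_j\|^2\Big)^{1/2}.$$

**THEOREM 3.2.** *If $J_1,\dots,J_p$ are sliding and at most $\nu$ of them are distinct, then*
$$\|\mathcal F(Z)\|\le C\,\omega(\nu)\|Z\|,\qquad\|\mathcal P(Z)\|\le C\log(2\nu)\|Z\|.$$

*Proof.* The second inequality is the case $\kappa=1$ of the first.

Suppose first that the intervals have a common point. We use the dyadic argument of Rademacher and Menshov. List the matrices belonging to the distinct intervals, in order, as $F^{(0)},\dots,F^{(2^h-1)}$, where $2^h<2\nu$ and the last one is repeated if necessary. Let $[a]_l$ be $a$ rounded down to a multiple of $2^{h-l}$. Then
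$$F^{(a)}=F^{(0)}+\sum_{l=1}^h\big(F^{([a]_l)}-F^{([a]_{l-1})}\big).$$
At level $l$, each nonzero term is one of the consecutive differences $\Delta_i$ of the subsequence $F^{(i2^{h-l})}$, $0\le i<2^l$. The contribution of this level to $\mathcal F(Z)v$ is therefore $\sum_i\Delta_iZv_i$, where the $v_i$ are restrictions of $v$ to disjoint sets of coordinates. By Proposition 3.1, its norm is at most $C2^{l\beta}\|Z\|\|v\|$. We conclude using $\|F^{(0)}\|\le1$ and $\sum_{l=0}^h2^{l\beta}\le C\omega(\nu)$.

In general, let $s_1=\max J_1$. The intervals containing $s_1$ form an initial segment of the sequence, which we call the first group. Remove them and repeat, obtaining points $s_1<s_2<\cdots$ and a group for each point. The intervals of group $i$ lie in $(s_{i-1},s_{i+1}]$, where the missing endpoints are taken to be $0$ and $p$. Groups of the same parity thus occupy disjoint rows and disjoint columns of $\mathcal F(Z)$. The norm of $\mathcal F(Z)$ is at most twice the bound for one group. □

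### 3.2. A lower estimate.

The same exponent appears in the resolvent of a Hilbert matrix. The next lemma is proved in Appendix B.2.

**LEMMA 3.3.** *Let $\kappa>1$ and $H_m=\big(\frac1{\pi(r+s+2)}\big)_{0\le r,s<m}$. If $f\in R^m$ satisfies $f\ge\gamma H_mf+e_0$, then*
$$\sum_{r=0}^{m-1}f_r\ge\frac{1-2\beta}{2(1-\beta)}\,m^\beta .$$

## 4. Properties of the algorithm.

We first write the $p$ correction equations as one matrix system (§4.1) and deduce the convergence theorem (§4.2). We then solve the system for the examples (§4.3) and show that the theorem is optimal (§4.4).

### 4.1. The correction equations.

In this subsection we allow any sliding windows such that
$$J_j\supset\{i:\ |\theta_i-\theta_j|\le\alpha\}. \tag{4.1}$$
Let $(A,B)\in\mathcal C_p$, scaled so that $I\preceq B\preceq\kappa I$. Put $\epsilon=d(\mathcal W)$. Complete $U=(u_1,\dots,u_p)$ to an orthogonal matrix $(U,V)$, and set
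$$\Theta=U^TSU,\quad R=V^TSU,\quad M=V^TSV,\quad G=U^TBU,\quad G'=U^TBV .$$
We have $\|(I-\Pi)U\|=\|\Pi V\|=\epsilon$ and $R=V^T\Pi SU+V^TS(I-\Pi)U$. Hence
$$\|R\|\le2\epsilon,\qquad\theta_p\le\lambda_p+\epsilon^2,\qquad M\succeq(\lambda_{p+1}-\epsilon^2)I. \tag{4.2}$$
If $\epsilon^2\le g/4$, the spectra of $M$ and of $S|_{\mathcal E_0^\perp}$ lie at least $g/2$ above $\theta_p$.

Write
$$X=(x_1,\dots,x_p)=U(I+Z_1+Z_2)+VZ_3,$$
where column $j$ of $Z_1$ is supported in $J_j$ and column $j$ of $Z_2$ is supported outside $J_j$. Define $\mathcal N(Z)_{ij}=Z_{ij}/(\theta_i-\theta_j)$ for $i\notin J_j$, and $\mathcal N(Z)_{ij}=0$ otherwise. Then (2.2) is equivalent to
$$Z_1=-\mathcal F(GZ_2+G'Z_3), \tag{4.3}$$
$$Z_2=-\mathcal N(R^TZ_3), \tag{4.4}$$
$$MZ_3-Z_3\Theta=-R(I+Z_1+Z_2). \tag{4.5}$$
Indeed, (4.3) expresses $z_j\perp B\mathcal W_j$. Equations (4.4) and (4.5) say that $(S-\theta_j)x_j$ is orthogonal to the $u_i$ with $i\notin J_j$, and to $\mathcal W^\perp$. The remaining components give
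$$SX-X\Theta=UY,\qquad Y=\Theta Z_1-Z_1\Theta+\mathcal P(R^TZ_3). \tag{4.6}$$
If $\kappa=1$, then $G=I$ and $G'=0$, so $Z_1=0$.

**LEMMA 4.1.** *There is $\epsilon_1>0$, depending only on $\alpha,g,\kappa$, such that for $\epsilon\le\epsilon_1$ each system (2.2) has a unique solution, and $\|z_j\|\le C\epsilon$.*

*Proof.* Let $a_1,a_2,a_3$ be the norms of the $j$th columns of $Z_1,Z_2,Z_3$. For $\epsilon^2\le g/4$, equations (4.3)–(4.5) give
$$a_1\le\kappa(a_2+a_3),\qquad a_2\le\frac{2\epsilon}\alpha a_3,\qquad a_3\le\frac{4\epsilon}g(1+a_1+a_2).$$
For small $\epsilon$, these imply $a_1+a_2+a_3\le C\epsilon$. For the homogeneous system the term $1$ is absent, and they imply $a_1=a_2=a_3=0$. □

**PROPOSITION 4.2.** *There are $c_0,C_0>0$, depending only on $\alpha,g,\kappa$, with the following property. If at most $\nu$ windows are distinct and $\omega(\nu)\epsilon^q\le c_0$, then the step is well defined and*
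$$d(\mathcal W^+)\le C_0\,\omega(\nu)\,\epsilon^{q+1}\le\epsilon/2 .$$

*Proof.* Take $c_0\le1$ small enough for Lemma 4.1 to apply, and write $\omega=\omega(\nu)$.

Choose a smooth compactly supported function $\psi(x)=\int\hat\psi(s)e^{\mathrm isx}ds$ that equals $1/x$ for $\alpha\le|x|\le1$. By (4.1),
$$\mathcal N(Z)=\int\hat\psi(s)\,e^{\mathrm is\Theta}\big(Z-\mathcal P(Z)\big)e^{-\mathrm is\Theta}\,ds .$$
This is the usual Fourier representation for Sylvester equations [4, §VII.2]. Since $\hat\psi$ is integrable and $\log(2\nu)\le C\omega$, Theorem 3.2 shows that $\mathcal N$, $\mathcal P$ and $\mathcal F$ all have norm at most $C\omega$.

Equation (4.4) now gives $\|Z_2\|\le C\omega\epsilon\|Z_3\|$. If $\kappa>1$, then $\omega\epsilon\le1$, and (4.3) gives $\|Z_1\|\le C\omega\|Z_3\|$. If $\kappa=1$, then $Z_1=0$. In both cases,
$$\|Z_1\|+\|Z_2\|\le C\omega\epsilon^{q-1}\|Z_3\|.$$
By (4.5) and Lemma A.1, $\|Z_3\|\le C\epsilon+C\omega\epsilon^q\|Z_3\|$. For $c_0$ small enough, it follows that
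$$\|Z_3\|\le C\epsilon,\qquad\|Z_1\|+\|Z_2\|\le C\omega\epsilon^q\le\tfrac12,\qquad\|Y\|\le C\omega\epsilon^q. \tag{4.7}$$
In particular, $\|Xv\|\ge\|v\|/2$ for all $v$, so $\dim\mathcal W^+=p$.

Apply $I-\Pi$ to (4.6) and use Lemma A.1 on $\mathcal E_0^\perp$. This gives
$$d(\mathcal W^+)\le2\|(I-\Pi)X\|\le\frac4g\,\epsilon\,\|Y\|\le C_0\,\omega\,\epsilon^{q+1}.$$
Finally, decrease $c_0$ so that $c_0C_0\le1/2$. □

### 4.2. A convergence theorem.

Induction on $k$, with $\nu=p$ in Proposition 4.2, yields the upper bounds.

**THEOREM 4.3.** *Let $(A,B)\in\mathcal C_p$, and let $\mathcal W^0$ be a subspace of dimension $p$ with $\omega(p)\,d(\mathcal W^0)^q\le c_0$. Then every step of BRQI is well defined, and*
$$d(\mathcal W^{k+1})\le C_0\,\omega(p)\,d(\mathcal W^k)^{q+1}\le\tfrac12\,d(\mathcal W^k),\qquad k=0,1,2,\dots$$

**COROLLARY 4.4.** *Replace the windows (2.1) by*
$$J_j=\big\{i:\ \big|\lfloor\theta_i/\alpha\rfloor-\lfloor\theta_j/\alpha\rfloor\big|\le1\big\}. \tag{4.8}$$
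*Then Theorem 4.3 holds with $\omega(1+1/\alpha)$ in place of $\omega(p)$. The radius and the error constant are thus independent of $p$.*

*Proof.* These windows are sliding and satisfy (4.1). At most $1+1/\alpha$ of them are distinct. □

### 4.3. The iteration on the examples.

The examples are built so that the first step can be computed exactly and is described by a nonnegative matrix. The computation is given in Appendix B.3.

**PROPOSITION 4.5.** *There is $t_0\in(0,1/128]$, depending only on $\alpha,g,\kappa$, such that the following holds in Examples 2.2 and 2.3. For $0\le t\le t_0$ and $\mathcal W=\mathcal V$, the systems (2.2) have the unique solutions*
$$x_j=\begin{pmatrix}\xi_j\\-t(M-\theta_j)^{-1}R_0\xi_j\end{pmatrix},\qquad(\xi_1,\dots,\xi_p)=I-\Gamma(t), \tag{4.9}$$
*where:*

(i) *$\Gamma(t)\ge0$ has zero diagonal, its entries are rational functions of $t$ without poles in $[0,t_0]$, and $\Gamma(0)=0$;*

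(ii) *$\rho(\Gamma(t))\ge c\,\omega(p)\,t^q$;*

(iii) *the matrix in (4.6) satisfies $Y=t^qY_0+O(t^{q+1})$, with $\|Y_0\|\ge c\,\omega(p)$.*

The next lemma shows that the iteration cannot recover once a Ritz value has come near the upper part of the spectrum.

**LEMMA 4.6.** *Assume (2.4) and $\alpha\le1/32$. If the largest Ritz value in $\mathcal W$ exceeds $23/32$, then $d(\mathcal W)>0.9$. If moreover Algorithm 2.1 is well defined at $\mathcal W$, the largest Ritz value in $\mathcal W^+$ also exceeds $23/32$.*

*Proof.* From $\frac{23}{32}<\theta_p\le\frac14+\frac{17}{32}d(\mathcal W)^2$, we get $d(\mathcal W)^2>15/17$. This proves the first claim.

Let $w=(S-\theta_p)x_p$. Since $w\in\mathcal W_p$, we have $w^T(S-\theta_p+\alpha)w\ge0$. The eigenvalues of $S-\theta_p$ are at most $-15/32$ on $\mathcal E_0$, and at most $2/32$ in modulus on $\mathcal E_0^\perp$. Hence $14\|\Pi w\|^2\le3\|(I-\Pi)w\|^2$, and
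$$\tfrac{15}{32}\|\Pi x_p\|\le\|\Pi w\|\le\|(I-\Pi)w\|\le\tfrac2{32}\|x_p\|.$$
The Rayleigh quotient of the nonzero vector $x_p\in\mathcal W^+$ is therefore at least $\frac34\big(1-\frac4{225}\big)>\frac{23}{32}$. □

### 4.4. An optimality theorem.

**THEOREM 4.7.** *Let $0<\alpha\le1/32$, $0<g\le1/2$ and $\kappa\ge1$. There are positive constants $c_1,C_1,p_0$, depending only on $\alpha,g,\kappa$, such that Algorithm 2.1 has the following properties for every $p\ge p_0$.*

(i) *For some pencil in $\mathcal C_p$,*
$$\limsup_{\mathcal W\to\mathcal E_0}\ \frac{d(\mathcal W^+)}{d(\mathcal W)^{q+1}}\ \ge\ c_1\,\omega(p).$$

(ii) *For some pencil in $\mathcal C_p$, there is a nonempty open set of starting subspaces satisfying*
$$\omega(p)\,d(\mathcal W^0)^q\le C_1$$
*for which the first step is well defined, and $d(\mathcal W^k)>0.9$ for every $k\ge1$ such that $\mathcal W^k$ is defined.*

*Proof.* We use Example 2.2 if $\kappa>1$, and Example 2.3 if $\kappa=1$.

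(i) Take the fixed pencil $(BS_0,B)$, for which $\mathcal E_0=\mathcal V$. Let $Z_0$ solve $MZ_0-Z_0\Theta=R_0$. By Lemma A.1, $\|Z_0\|\le4$. The first $p$ rows of $Z_0$ form the matrix $R_1(\mu-\Theta)^{-1}$, so $\|Z_0v\|\ge\|v\|/2$ for all $v$. Put
$$\Omega_t=\exp\left[t\begin{pmatrix}0&-Z_0^T\\Z_0&0\end{pmatrix}\right],\qquad\mathcal W(t)=\Omega_t\mathcal V .$$
Then $0<d(\mathcal W(t))\le5t$ for small $t>0$, and $\Omega_t^TS_0\Omega_t=S_t+O(t^2)$.

The $\theta_i$ are distinct, so a further orthogonal change $I+O(t^2)$ of the first $p$ columns of $\Omega_t$ turns them into Ritz vectors. In the resulting basis $(U,V)$, the blocks of $S_0$ and the matrix $B$ become
$$\Theta+O(t^2),\qquad tR_0+O(t^2),\qquad M+O(t^2),\qquad B+O(t), \tag{4.10}$$
and the windows are those of §2.2.

For any data of the form (4.10), the estimates (4.7) and equations (4.3)–(4.5) give
$$Z_3=-tZ_0+O(t^2),\qquad Z_2=O(t^2),\qquad Z_1=t\,\mathcal F(G'Z_0)+O(t^2),$$
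where $\mathcal F$ and $G'$ are taken at $t=0$. If $\kappa>1$, this determines $Y$ up to $O(t^2)$. If $\kappa=1$, then $Z_1=0$ and $Y=-t^2\mathcal P(R_0^TZ_0)+O(t^3)$. In either case, the coefficient of $t^q$ in $Y$ does not depend on the remainders in (4.10). It is therefore the matrix $Y_0$ of Proposition 4.5.

The last $N-p$ rows of $U$ equal $tZ_0+O(t^2)$. Applying $I-\Pi$ to (4.6) gives
$$2\|(I-\Pi)X\|\ge\|(I-\Pi)UY\|\ge\tfrac12t^{q+1}\|Y_0\|-O(t^{q+2}).$$
Since $d(\mathcal W(t)^+)\ge\|(I-\Pi)X\|/\|X\|$ and $\|X\|\to1$, assertion (i) follows.

(ii) The function $\rho(\Gamma(t))$ is continuous and vanishes at $0$. By Proposition 4.5(ii), for $p$ large enough there is $t_*\in(0,t_0]$ such that
$$\rho(\Gamma(t_*))=1,\qquad\omega(p)\,t_*^q\le C .$$
Write $\Gamma=\Gamma(t_*)$. By Lemma A.3, there is a nonzero $y\ge0$ with $\Gamma y=y$. Consider $x=\sum_jy_jx_j$ at $t=t_*$. By (4.9), its first $p$ coordinates vanish, and its next $p$ coordinates are
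$$-t_*R_1(I-\Gamma)(\mu-\Theta)^{-1}y .$$
Let $i$ be the largest index with $y_i>0$. Since $\Gamma_{ii}=0$, we have $y_i=\sum_{j<i}\Gamma_{ij}y_j$. Therefore
$$\big((I-\Gamma)(\mu-\Theta)^{-1}y\big)_i=\sum_{j<i}\Gamma_{ij}y_j\Big(\frac1{\mu-\theta_i}-\frac1{\mu-\theta_j}\Big)>0 .$$
As $R_1$ is invertible, $x$ is a nonzero vector of $\mathcal V^\perp$. Its Rayleigh quotient is thus at least $3/4$.

The rational function $\det(I-\Gamma(t))$ equals $1$ at $t=0$, so it has finitely many zeros. Fix $t$ slightly below $t_*$ such that this determinant is nonzero and the Rayleigh quotient of $\sum_jy_jx_j$ still exceeds $23/32$. For the pencil $(BS_t,B)$, the step from $\mathcal V$ is then well defined, and $\mathcal V^+$ has a Ritz value above $23/32$.

Near $\mathcal V$, the Ritz values are simple, the windows are constant, and the systems (2.2) are nonsingular. The two properties just obtained therefore persist on a neighborhood of $\mathcal V$. By Lemma 2.4, we may assume $d(\mathcal W^0)\le5t_*$ on this neighborhood. Lemma 4.6 and induction on $k$ complete the proof. □

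## 5. Concluding remarks.

By Remark 2.1, the pencil in Theorem 4.7(i) is covered by Theorem 4.9 of [7]. The order two in that theorem therefore cannot be raised. For each $\kappa>1$, the factor $\sqrt p$ in its constant can be replaced by a multiple of $p^\beta$, and by nothing of smaller order.

The failure in Theorem 4.7(ii) cannot be seen in any single correction, since each $z_j$ is $O(d(\mathcal W))$ uniformly in $p$ by Lemma 4.1. It occurs because many small corrections together make the vectors $x_j$ nearly dependent. The rule (4.8) prevents this within a radius independent of $p$, and its windows are contained in those of half-width $2\alpha$.

Our lower bounds are worst-case statements for large $p$. We have not optimized the dependence of the constants on $\alpha,g,\kappa$, and for $B=I$ the threshold $p_0$ given by the proof is far beyond practical block sizes. Example 2.2 uses the freedom, allowed in [7], to take $A$ nonsymmetric. We have not determined the sharp dependence on $p$ when $\kappa>1$ and $A$ is also required to be symmetric.

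## Appendix A. Some classical facts.

**LEMMA A.1** ([4, §VII.2]). *Let $M,\Theta$ be symmetric, with $\lambda_{\min}(M)-\lambda_{\max}(\Theta)\ge\eta>0$. Then $MZ-Z\Theta=R$ has the unique solution $Z=\int_0^\infty e^{-sM}Re^{s\Theta}ds$, and $\|Z\|\le\|R\|/\eta$.*

**LEMMA A.2.** *Every finite submatrix of $T$, or of the block row $(K\ \ L)$, has norm at most $1$.*

*Proof.* The numbers $1/(\pi(l+1/2))$ are the Fourier coefficients of the unimodular function $\mathrm ie^{-\mathrm ix/2}$ on $(0,2\pi)$. Hence $T$ is orthogonal on $\ell^2(\mathbb Z)$. With the shift $W_{ab}=\delta_{a+1,b}$, we have $K=\frac12(I+W)T$ and $L=\frac12(I-W)$. Thus $KK^T+LL^T=I$. □

**LEMMA A.3** (Perron–Frobenius, [11, Ch. 8]). *A square matrix $\Gamma\ge0$ has a nonzero eigenvector $y\ge0$ for the eigenvalue $\rho(\Gamma)$. If $\Gamma\ge\Gamma'\ge0$, then $\rho(\Gamma)\ge\rho(\Gamma')$.*

**LEMMA A.4** (Hadamard's three lines theorem). *Let $\Phi$ be bounded and analytic on the strip $0\le\mathrm{Re}\,w\le a$. If $|\Phi|\le b_0$ on its left edge and $|\Phi|\le b_1$ on its right edge, then $|\Phi(x)|\le b_0^{1-x/a}b_1^{x/a}$ for $0\le x\le a$.*

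## Appendix B. Some proofs.

### B.1. Proof of Proposition 3.1.

Let $i_0$ be a common point of the intervals. One passes from $J_{j-1}$ to $J_j$ by removing indices smaller than $i_0$ and adding indices larger than $i_0$. Each index is removed or added at most once.

If $\kappa=1$, then $F_j=P_j$ and $\sum_j(P_j-P_{j-1})^2\preceq I$, which proves the claim. We assume from now on that $\kappa>1$.

*Step 1: an analytic family.* Let $\Sigma$ be diagonal, with entries $-1$ for $i\le i_0$ and $+1$ for $i>i_0$. Put
$$D=\tfrac12(G+\Sigma G\Sigma),\qquad D'=\tfrac12(G-\Sigma G\Sigma).$$
Both $D+D'$ and $D-D'$ lie between $I$ and $\kappa I$. Hence $D\succeq I$ and $D\pm D'\preceq\kappa(D\mp D')$. The latter inequalities read $-\gamma D\preceq D'\preceq\gamma D$, a form of Wielandt's inequality. Define
$$G(w)=D+\frac{\sin w}\gamma D',\qquad|\mathrm{Re}\,w|<\frac\pi2 ,$$
so that $G(\pi\beta)=G$. Let $F_j(w)$ be formed from $G(w)$ as $F_j$ is from $G$. Diagonalizing simultaneously the submatrices of $D$ and $D'$ on $J_j$, we get
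$$F_j(w)=\sum_l\frac{v_{jl}v_{jl}^T}{1+s_{jl}\sin w},\qquad s_{jl}\in[-1,1],\qquad\sum_lv_{jl}v_{jl}^T=F_j(0)\preceq I, \tag{B.1}$$
with real vectors $v_{jl}$.

For $w=x+\mathrm i\tau$ in the strip and $s\in[-1,1]$,
$$\mathrm{Re}\big[(1+s\sin w)\overline{\cos w}\big]=\cos x\,(\cosh\tau+s\sin x)>0 .$$
Thus (B.1) is analytic in the strip, and the functions
$$\varphi_s(w)=\frac{\cos w}{1+s\sin w}$$
have positive real part there. Moreover, $0<\varphi_s(\pi\beta)\le\sqrt{1-\gamma^2}/(1-\gamma)=\sqrt\kappa$.

Fix a real unit vector $y$, assume $\sum_j\|\zeta_j\|^2=1$, and set
$$f(w)=\sum_{j=1}^ry^T\big(F_j(w)-F_{j-1}(w)\big)\zeta_j .$$
We must show that $|f(\pi\beta)|\le Cr^\beta$.

*Step 2: the imaginary axis.* Let $w=\mathrm i\tau$. The Hermitian part of $G(w)$ is $D\succeq I$. Every principal submatrix of $G(w)$ therefore has an inverse of norm at most $1$, and this inverse has a positive definite Hermitian part.

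Since $\Sigma$ commutes with $D$ and anticommutes with $D'$, the matrix $\Sigma G(w)$ is Hermitian. Let $Q_J$ be the inverse of its principal submatrix on $J$, extended by zeros. Then $Q_J$ is Hermitian, $\|Q_J\|\le1$, and $(Q_J)_{ii}$ is nonzero with the sign of $\Sigma_{ii}$ for $i\in J$. The Schur complement identity
$$Q_J-Q_{J\setminus\{i\}}=\frac{(Q_Je_i)(Q_Je_i)^*}{(Q_J)_{ii}}$$
shows that $Q_J$ increases when an index larger than $i_0$ is added. It also increases when an index smaller than $i_0$ is removed.

Hence $\Delta_j=Q_{J_j}-Q_{J_{j-1}}\succeq0$. By telescoping, $\sum_j\Delta_j\preceq2I$, and so $\sum_j\Delta_j^2\preceq2\sum_j\Delta_j\preceq4I$. Since $F_j(w)=Q_{J_j}\Sigma$, the Cauchy–Schwarz inequality gives
$$|f(\mathrm i\tau)|\le\Big(\sum_j\|\Delta_jy\|^2\Big)^{1/2}\le2. \tag{B.2}$$

*Step 3: interpolation.* By (B.1), $f(w)\cos w$ is a real linear combination of functions $\varphi_s$. For every $\zeta$, we have $\sum_l|y^Tv_{jl}||v_{jl}^T\zeta|\le\|\zeta\|$. The moduli of the coefficients thus add up to at most $2\sum_j\|\zeta_j\|\le2\sqrt r$. Separating the coefficients by sign, we write
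$$f(w)\cos w=2\sqrt r\,\big(h_1(w)-h_2(w)\big),$$
where $h_1,h_2$ are analytic, $\mathrm{Re}\,h_i\ge0$, and $0\le h_i(\pi\beta)\le\sqrt\kappa$.

These functions may be unbounded near the edge of the strip. Following a standard device of Hardy space theory, we divide by $1+h_i$ and set
$$\Phi=\frac{f\cos w}{(1+\cos w)(1+h_1)(1+h_2)}=\frac{2\sqrt r}{1+\cos w}\Big(\frac1{1+h_2}-\frac1{1+h_1}\Big).$$
Both fractions in the parentheses lie in the disk $|z-\frac12|\le\frac12$, and $\mathrm{Re}\cos w>0$. Hence $|\Phi|\le2\sqrt r$ throughout the strip. By (B.2), $|\Phi|\le2$ on the imaginary axis. Lemma A.4, with $a\uparrow\pi/2$, gives
$$|\Phi(\pi\beta)|\le2^{1-2\beta}(2\sqrt r)^{2\beta}=2r^\beta .$$
Therefore $|f(\pi\beta)|\le2(1+\sqrt\kappa)^2\big(1+1/\cos\pi\beta\big)\,r^\beta$. □

### B.2. Proof of Lemma 3.3.

We compare with powers, as in the classical treatment of Hilbert's inequality [10, Ch. IX]. For $0<a<1$ and $x>0$,
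$$\int_0^\infty\frac{y^{a-1}}{x+y}\,dy=\frac\pi{\sin\pi a}\,x^{a-1}.$$
Thus $x^{\beta-1}$ and $x^{-\beta}$ are both fixed by the integral operator with positive kernel $\gamma/(\pi(x+y))$. The function
$$\phi(x)=\max\big(0,\ x^{\beta-1}-m^{2\beta-1}x^{-\beta}\big)$$
vanishes for $x\ge m$ and consequently satisfies
$$\phi(x)\le\frac\gamma\pi\int_0^m\frac{\phi(y)}{x+y}\,dy. \tag{B.3}$$
Put $\sigma=\int_0^1\phi\in(0,1/\beta]$, and $v_r=\int_{r+1}^{r+2}\phi$ for $0\le r<m$. Integrating (B.3) over $[r+1,r+2]$ gives
$$v_r\le\frac\gamma\pi\Big(\frac\sigma{r+1}+\sum_{s=0}^{m-1}\frac{v_s}{r+s+2}\Big)\le\big(\gamma H_m(v+2\sigma e_0)\big)_r .$$
Hence
$$(I-\gamma H_m)(v+2\sigma e_0)\le2\sigma e_0\le2\sigma(I-\gamma H_m)f .$$
By Hilbert's inequality, $\|H_m\|\le1$, so the Neumann series shows that $(I-\gamma H_m)^{-1}\ge0$. It follows that $v+2\sigma e_0\le2\sigma f$. Adding the components, we obtain
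$$\frac2\beta\sum_rf_r\ge\int_0^m\phi=\Big(\frac1\beta-\frac1{1-\beta}\Big)m^\beta .\qquad□$$

### B.3. Proof of Proposition 4.5.

Choose $t_0\le1/128$ with $4t_0\le\epsilon_1$ and $8t_0^2\le\alpha$. Lemmas 2.4 and 4.1 give uniqueness, so it is enough to exhibit solutions. For a vector of the form (4.9), the last $N-p$ coordinates of $(S_t-\theta_j)x_j$ vanish, and the first $p$ are
$$(\Theta-\theta_j)\xi_j-t^2R_0^T(M-\theta_j)^{-1}R_0\,\xi_j. \tag{B.4}$$
This vector must be supported in $J_j$. It is then the $j$th column of $Y$.

**Example 2.2.** Let $\mathcal I_l=\{(l-1)n+1,\dots,ln\}$ for $l=1,\dots,4$. The matrix $E$ couples $\mathcal I_1$ with $\mathcal I_3$ and $p+\mathcal I_2$. It couples $\mathcal I_4$ with $\mathcal I_2$ and $p+\mathcal I_3$. There are no other couplings. We look for
$$\Gamma(t)e_j=\frac t{\mu-\theta_j}\,f_j,$$
with $f_j\in R^p$ independent of $t$ and supported in $J_j$. Then (B.4) is supported in $J_j$, because $R_0=I$ and $M=\mu I$. The remaining condition $z_j\perp B\mathcal W_j$ holds if
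$$e_i^TB\begin{pmatrix}f_j\\\xi_j\end{pmatrix}=0\qquad\text{for all }i\in J_j. \tag{B.5}$$
For $j\notin\mathcal I_2\cup\mathcal I_3$, this is satisfied by $f_j=0$.

Let $j=n+b\in\mathcal I_2$, so that $J_j=\{b,\dots,2n+b\}$. Take $f_j$ to vanish on $\mathcal I_2$. Number its other components inward from the two ends of the window:
$$f^-_r=(f_j)_{b+r}\quad(0\le r\le n-b),\qquad f^+_s=(f_j)_{2n+b-s}\quad(0\le s\le b-1).$$
The equations (B.5) with $i\in\mathcal I_2$ hold, since $f_j$ vanishes on $\mathcal I_2\cup\mathcal I_4$. On $\mathcal I_2$ the vector $\xi_j$ agrees with $e_j$, and $L_{ab}=\delta_{ab}/2$ for $a\ge b$. The other equations therefore become
$$f^-=\gamma\hat Kf^++\frac\gamma2e_0,\qquad f^+=\gamma\hat K^Tf^-, \tag{B.6}$$
where
$$\hat K_{rs}=K_{b+r,\,b-s}\ge\frac1{\pi(r+s+2)}\ge\frac1{\pi(n+1)}. \tag{B.7}$$
Since $\|\gamma\hat K\|<1$, the Neumann series gives a nonnegative solution of (B.6).

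For $j\in\mathcal I_3$, let $f_j$ be the image of $f_{\bar\jmath}$ under $i\mapsto\bar\imath$. It solves (B.5) by the mirror symmetry of $B$ and of these windows. This proves (i).

Now let $\mathcal I'=\{6m+1,\dots,7m\}$ and $\mathcal I''=\{9m+1,\dots,10m\}$, which are mirror images of each other. For $j\in\mathcal I'$, we have $2m<b\le3m$. Both $f^-$ and $f^+$ then have at least $m$ components, and $\mathcal I''\subset J_j\cap\mathcal I_3$.

By (B.6) and (B.7), Lemma 3.3 applies to the vector with components $\frac2\gamma(f^-_r+f^+_r)$, $0\le r<m$. Thus
$$\sum_rf_r^-+\sum_sf_s^+\ge c\,m^\beta .$$
The first equation of (B.6) and the last bound in (B.7) give $\sum_rf_r^-\ge c\sum_sf_s^+$. Hence $\sum_rf_r^-\ge cm^\beta$. The second equation then gives $f_s^+\ge cm^{\beta-1}$ for every $s$.

Consequently, all entries of $\Gamma(t)$ in the $m\times m$ blocks $\mathcal I''\times\mathcal I'$ and $\mathcal I'\times\mathcal I''$ are at least $ctm^{\beta-1}$. Lemma A.3 yields $\rho(\Gamma(t))\ge ctm^\beta$, which is (ii).

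By (B.4), $Y_0e_j=-(\Theta-\theta_j)f_j/(\mu-\theta_j)$. On $\mathcal I''\times\mathcal I'$ we have $\theta_i-\theta_j\ge\alpha/2$, so all entries of $Y_0$ in this block are at most $-cm^{\beta-1}$. This proves (iii).

**Example 2.3.** A direct computation gives $R_0^T(M-\theta_j)^{-1}R_0=\eta_jI+\chi_jE$, where
$$\eta_j=\frac1{\mu-\theta_j}+\frac1{\mu'-\theta_j}\in(0,4],\qquad\chi_j=\frac{(\mu'-\mu)(\theta_j-\theta_*)}{(\mu-\theta_j)(\mu'-\theta_j)} .$$
Here $E$ couples $\mathcal I'=\{1,\dots,m\}$ with $\mathcal I''=\{n+2,\dots,n+m+1\}$. On these sets, $|\theta_j-\theta_*|\ge\alpha/4$. Hence $\chi_j\le-c$ on $\mathcal I'$ and $\chi_j\ge c$ on $\mathcal I''$. Define
$$\Gamma(t)_{ij}=\frac{-t^2\chi_jE_{ij}}{\theta_i-\theta_j-t^2\eta_j}\quad\text{for }i\notin J_j,\qquad\Gamma(t)_{ij}=0\quad\text{for }i\in J_j. \tag{B.8}$$
Since $t^2\eta_j\le\alpha/2$, the denominators are nonzero, have the sign of $i-j$, and have modulus at most $1$.

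The condition $z_j\perp\mathcal W_j$ is immediate. If $j\in\mathcal I'$, then $\Gamma(t)e_j$ is supported in $\mathcal I''$, so $E\Gamma(t)e_j$ is supported in $\mathcal I'\subset J_j$. The same holds with the two sets exchanged, and the other columns of $\Gamma(t)$ vanish. Thus $(E\xi_j)_i=E_{ij}$ for $i\notin J_j$. By (B.8), the vector (B.4) vanishes outside $J_j$, as required.

Let $E^\circ=E-\mathcal P(E)$. This symmetric matrix keeps exactly the entries $T_{ab}$ of $E$ with $a\ge b$, and these are positive. Wherever $E_{ij}\neq0$, the number $\chi_j$ has the sign opposite to that of $i-j$. Therefore $\Gamma(t)\ge ct^2E^\circ\ge0$, and (i) follows.

Testing $E^\circ$ on the indicator vector of $\mathcal I'\cup\mathcal I''$ gives
$$\rho(E^\circ)\ge\frac1m\sum_{1\le b\le a\le m}T_{ab}=\frac1\pi\sum_{l=0}^{m-1}\frac{1-l/m}{l+1/2}\ge c\log(2p).$$
With Lemma A.3, this proves (ii).

Finally, (B.4) gives $Y_0e_j=-P_j(\eta_jI+\chi_jE)e_j$. The block $\mathcal I''\times\mathcal I'$ of $Y_0$ has the entries $-\chi_bT_{ab}\le-c|T_{ab}|$ for $a<b$, and zeros elsewhere. Testing this block on constant vectors gives
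$$\|Y_0\|\ge c\sum_{l=1}^{m-1}\frac{1-l/m}{l-1/2}\ge c\log(2p),$$
which is (iii). □
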